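\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\s}{\mathbb{S}^{n-1}}
\newcommand{\B}{B_2^n}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}[1][Q]{\Pi_{#1,p}^{\circ}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Affine moments and affine surface area]{On the range of the affine $(L^p,Q)$ moments\\ and affine surface area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $p\geq1$, each origin-symmetric convex body $Q\subset\R^m$ assigns an affine $(L^p,Q)$ moment to a random vector in $\R^n$. Langharst showed that these moments all obey the same sharp moment-entropy inequality. We find their infimum and supremum over $m$ and $Q$, for $n\geq 2$ and every non-degenerate vector with finite $p$th moment. Cross-polytopes approach the infimum, and the term of order $m^{-2/(n+1)}$ is a multiple of the affine isoperimetric deficit of a convex body attached to the vector. This follows from a second-order asymptotic formula for the logarithm of the volume of the $m$th-order $L^p$ polar projection body. The formula holds for every convex body with the origin in its interior, with no smoothness assumption. It shows that the $m$th-order Petty projection inequality becomes the affine isoperimetric inequality as $m\to\infty$.
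\end{abstract}

\maketitle

\section{Introduction}

Fix $n\geq2$ and $p\geq1$. Throughout, $\Y$ is a random vector in $\R^n$ with $\E|\Y|^p<\infty$ which is \emph{non-degenerate}: no linear hyperplane contains it almost surely. We call $\Y$ symmetric if $-\Y$ has the same law. Convex bodies have non-empty interior. Those in $\R^m$ that contain the origin $o$ form the class $\mathcal K^m_o$, and those that contain it in their interior form $\mathcal K^m_{(o)}$. We write $h_K$ for the support function, $\sigma_K$ for the surface area measure and $|K|$ for the volume of $K$, and we set $\omega_n=|\B|$.

Let $Q\in\mathcal K^m_o$ and $K\in\mathcal K^n_{(o)}$. Haddad, Langharst, Putterman, Roysdon and Ye \cite{HLPRY2} introduced the $(L^p,Q)$ polar projection body
\[
\PP K=\Big\{U\in M_{n,m}(\R):\int_{\s}h_Q(U^t\xi)^p\,h_K(\xi)^{1-p}\,d\sigma_K(\xi)\leq1\Big\},
\]
a convex body in the space of $n\times m$ matrices. Its counterpart for a random vector is $B_{Q,p}(\Y)=\{U:\E\, h_Q(U^t\Y)^p\leq1\}$. The \emph{affine $(L^p,Q)$ moment} of Langharst \cite{L} is
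\[
M_{Q,p}(\Y)=(n\omega_n)^{\frac{n+p}{n}}\left(\frac{|B_{Q,p}(\Y)|}{|\PP\B|}\right)^{-\frac p{nm}}.
\]
The case $Q=[-1,1]$ is the affine moment of Lutwak, Lv, Yang and Zhang \cite{LLYZ}. If $\Y$ has a density $g$, its R\'enyi entropy power is $N_\lambda(\Y)=(\int g^\lambda)^{1/(n(1-\lambda))}$, with the usual Shannon form at $\lambda=1$. Extending \cite{LYZ04,LLYZ}, Langharst proved the following \cite[Theorem 4.1]{L}.

\vskip 2mm
\noindent{\bf Theorem A}
\textit{Let $Q\subset\R^m$ be an origin-symmetric convex body and $\lambda>\frac{nm}{nm+p}$. If $\Y$ has a density, then $M_{Q,p}(\Y)\geq D_{n,p,\lambda}N_\lambda(\Y)^p$, where the sharp constant $D_{n,p,\lambda}$ depends on neither $m$ nor $Q$.}
\vskip 2mm

Only the left-hand side involves $Q$. It is therefore natural to ask which bodies $Q$ give the strongest inequality, and what $M_{Q,p}$ measures when the matrices have many columns. To answer this, let
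\[
\underline M_p(\Y)=(n\omega_n)^{\frac pn}\inf_{L}\E\,h_L(\Y)^p,\qquad
\overline M_p(\Y)=(n\omega_n)^{\frac pn}\inf_{A\in SL_n(\R)}\E|A\Y|^p,
\]
where $L$ runs over the origin-symmetric convex bodies in $\R^n$ of volume $\omega_n$. We denote by $B_1^m=\conv\{\pm e_1,\dots,\pm e_m\}$ the cross-polytope and by $\Delta_m=\conv\{o,e_1,\dots,e_m\}$ the simplex.

\begin{theorem}\label{t:range}
As $m$ runs over $\mathbb N$ and $Q$ over the origin-symmetric convex bodies in $\R^m$,
\begin{align*}
\inf_{m,Q}M_{Q,p}(\Y)&=\lim_{m\to\infty}M_{B_1^m,p}(\Y)=\underline M_p(\Y),\\
\sup_{m,Q}M_{Q,p}(\Y)&=\lim_{m\to\infty}M_{B_2^m,p}(\Y)=\overline M_p(\Y).
\end{align*}
If $\Y$ is symmetric, one may let $Q$ run over all of $\mathcal K_o^m$.
\end{theorem}

Our main concern is the next term at the lower end. It involves the \emph{affine surface area} and its affine invariant normalization,
\[
\Omega(K)=\int_{\partial K}\kappa_K^{\frac1{n+1}}\,d\mathcal H^{n-1},\qquad \A(K)=\Omega(K)\,|K|^{-\frac{n-1}{n+1}},
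\]
where $\kappa_K$ is the generalized Gauss curvature. The affine isoperimetric inequality says that $\A(K)\leq\A(\B)$, with equality only for ellipsoids \cite[Section 10.5]{Sch}. Let $K_\Y$ be the origin-symmetric convex body that solves the $L^p$ Minkowski problem for $\Y$, see \eqref{eq:KY}. A dilate of $K_\Y$ attains the infimum in $\underline M_p(\Y)$.

\begin{theorem}\label{t:main}
There is a constant $c_n\in(0,\infty)$, depending only on $n$, such that, as $m\to\infty$,
\[
\frac{M_{B_1^m,p}(\Y)}{\underline M_p(\Y)}=1+\frac{p\,c_n}{n}\Big(\A(\B)-\A(K_\Y)+o(1)\Big)(2m)^{-\frac2{n+1}}.
\]
If $\Y$ is symmetric, the same holds for $\Delta_m$, with $m$ in place of $2m$.
\end{theorem}

The source of this expansion is a statement about the linear invariant
\[
Z_{Q,p}(K)=n^{\frac{nm}p}\,|K|^{\frac{nm}p-m}\,|\PP K|.
\]
Its maximum is given by the $(L^p,Q)$ Petty projection inequality \cite[Theorem 1.3]{HLPRY2}.

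\vskip 2mm
\noindent{\bf Theorem B}
\textit{For $K\in\mathcal K^n_{(o)}$ and $Q\in\mathcal K^m_o$, one has $Z_{Q,p}(K)\leq Z_{Q,p}(\B)$.}
\vskip 2mm

For $p=1$ and $Q=\Delta_m$ the minimum is also known. It is $\binom{nm+n}{n}$, and simplices attain it \cite{HLPRY1}. We determine the growth in $m$ on the scale of the maximum, for every $K$.

\begin{theorem}\label{t:geo}
Let $n\geq2$, $p\geq1$ and $K\in\mathcal K^n_{(o)}$. Then
\[
\lim_{m\to\infty}m^{-\frac{n-1}{n+1}}\log Z_{\Delta_m,p}(K)=c_n\,\A(K).
\]
If $K$ is origin-symmetric, then also
\[
\lim_{m\to\infty}m^{-\frac{n-1}{n+1}}\log Z_{B_1^m,p}(K)=2^{-\frac2{n+1}}c_n\,\A(K).
\]
Here and in Theorem~\ref{t:main}, with $\eta$ a Poisson process of intensity one on $\R^{n-1}\times[0,\infty)$,
\begin{equation}\label{eq:cn}
c_n=\lim_{R\to\infty}\frac1{R^{n-1}}\log\E\exp\int_{[0,R]^{n-1}}\min_{(x,t)\in\eta}\Big(t+\frac{|x-y|^2}2\Big)\,dy .
\end{equation}
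\end{theorem}

The limits do not depend on $p$. The convergence cannot be locally uniform in $K$, since each $Z_{Q,p}$ is continuous while $\A$ vanishes on polytopes. We have no closed form for $c_n$, and we do not claim that $B_1^m$ or $\Delta_m$ is optimal for a fixed $m$.

Let us describe the closest earlier work. The bounds $\underline M_p\leq M_{Q,p}\leq\overline M_p$ come from Theorem B and a standard rotational average, so the content of Theorem~\ref{t:range} is that both are sharp for every $\Y$. A different family of Petty-type inequalities was compared by Haberl and Schuster \cite{HS19}. For $p=1$, the number $(nm)!\,|\Pi^\circ_{\Delta_m,1}K|$ is the $m$th moment of the volume of the zero cell of a Poisson hyperplane process with directional measure $\sigma_K$. The first-order statement $\log Z_{\Delta_m,1}(K)=o(m)$ thus corresponds to the tail estimates in the solution of Kendall's problem \cite{HRS,HS07}. For another size functional of such a tessellation, Bonnet, Calka and Reitzner \cite[Theorem 1.4]{BCR} found corrections with the exponent $\frac{n-1}{n+1}$. Their upper and lower constants differ, and their lower bound needs a hypothesis on the directional measure. Finally, Sch\"utt \cite{Schutt} showed that $\Omega(K)$ governs the expected volume of a random polytope in an arbitrary convex body. In our problem the dominant configurations of points are very unlikely for independent sampling, so expectations do not suffice.

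Our proof uses three known devices: the paraboloid growth process from the theory of random polytopes (see \cite{CSY}), which appears in \eqref{eq:cn}; the bisection in the Hadwiger--Ohmann proof of the Brunn--Minkowski inequality \cite{HO}; and the gluing of reflected configurations, familiar from statistical mechanics. Section~\ref{sec:prelim} fixes notation and gives two rough estimates. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:other} has consequences for the affine isoperimetric inequality and for Fisher information.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{Sch} for convex geometry. Put
\[
d=n-1,\qquad \alpha=\frac{d}{d+2}=\frac{n-1}{n+1}.
\]
The letter $C$ denotes constants that may change from line to line. For a non-empty compact set $X\subset\R^n$, let $h_X=h_{\conv X}$ and
\[
E_K(X)=\int_{\s}h_X\,d\sigma_K .
\]
This is increasing in $X$ and invariant under translations of $X$ or of $K$. Also $E_{AK}(AX)=|\det A|E_K(X)$ for $A\in GL_n(\R)$. Minkowski's first inequality reads
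\begin{equation}\label{eq:mink}
E_K(X)\geq n|K|^{\frac dn}|\conv X|^{\frac1n}.
\end{equation}
When $\conv X$ is a convex body, equality holds only if it is homothetic to $K$.

For $K\in\mathcal K^n_{(o)}$, let $\nu_K$ be the probability measure $h_K\,d\sigma_K/(n|K|)$. Since $h_Q(U^t\xi)=h_{UQ}(\xi)$,
\begin{equation}\label{eq:Z}
Z_{Q,p}(K)=|K|^{-m}\,\big|\{U:\|h_{UQ}/h_K\|_{L^p(\nu_K)}\leq1\}\big| .
\end{equation}
In particular $Z_{Q,p}\leq Z_{Q,1}$. We identify $U$ with the list of its columns and abbreviate
\[
Z_m(K)=Z_{\Delta_m,1}(K)=|K|^{-m}\,\big|\{X\in(\R^n)^m:E_K(\{o\}\cup X)\leq n|K|\}\big|,\qquad Z_0=1.
\]
The last expression makes sense for every convex body. It is affine invariant, and it is continuous in $K$ because $\sigma_K$ is weakly continuous. We have $Z_m\geq1$, since the set in question contains $K^m$ when $o\in K$.

Lutwak, Yang and Zhang \cite{LYZM} proved that every even finite measure on $\s$ which is not concentrated on a great subsphere equals $h_K^{1-p}d\sigma_K/|K|$ for a unique origin-symmetric convex body $K$. Hence there is a unique origin-symmetric $K=K_\Y$ with
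\begin{equation}\label{eq:KY}
\E\,f(\Y)^p=\int_{\s}(f/h_K)^p\,d\nu_K
\end{equation}
for all even, continuous, $1$-homogeneous $f\geq0$. If $\Y$ is symmetric, $f$ need not be even.

We shall use the entropy estimates of Bronshtein \cite{Br}.

\vskip 2mm
\noindent{\bf Theorem C}
\textit{Let $0<\eps\leq1$. The non-empty compact convex subsets of $\B$ have an $\eps$-net of size at most $\exp(C_n\eps^{-d/2})$ in the Hausdorff metric. For $k\geq1$, the convex $1$-Lipschitz functions $[0,1]^k\to[-1,1]$ have an $\eps$-net of size at most $\exp(C_k\eps^{-k/2})$ in the uniform metric.}
\vskip 2mm

\begin{lemma}\label{l:crude}
For every convex body $K$, $\log Z_m(K)\leq Cm^\alpha$, where $C$ depends only on $n$. If $K$ is a polytope with $N$ facets, then $Z_m(K)\leq e^n(Nm+1)^N$.
\end{lemma}

\begin{proof}
Let $m\geq 1$, and consider the polytopes $P=\conv(\{o\}\cup X)$ with $E_K(P)\leq n|K|$. By John's theorem, assume $\B\subset K\subset n\B$. Then $E_K(\{o,x\})\geq\omega_d|x|$, so $P\subset C\B$. Moreover $|P|\leq|K|$ by \eqref{eq:mink}. Take an $\eps$-net $(P_j)$ within this family. Every admissible $X$ lies in some $(P_j+\eps\B)^m$, and $|P_j+\eps\B|\leq(1+C\eps)|K|$. So $\log Z_m\leq C\eps^{-d/2}+C\eps m$, and we choose $\eps=m^{-2/(d+2)}$.

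Now let $K$ have facet normals $\xi_i$ and facet areas $a_i$. The numbers $a_ih_P(\xi_i)$ are nonnegative, with sum at most $n|K|$. Round them up to multiples of $n|K|/(Nm)$. There are at most $(Nm+1)^N$ outcomes. Each defines a polytope $P'\supset P$ with $E_K(P')\leq(1+\frac1m)n|K|$, and \eqref{eq:mink} gives $|P'|^m\leq e^n|K|^m$.
\end{proof}

Next we describe $\partial K$ locally. Near each boundary point, in suitable orthonormal coordinates $(x,s)\in\R^d\times\R$, the body $K$ agrees with the epigraph of a convex Lipschitz function $u:\R^d\to\R$. Take a grid of cubes in $\R^n$ so fine that each cube $T$ meeting $\partial K$ lies in such a neighborhood. Translate the grid so that $\mathcal H^d(\partial K\cap\partial T)=0$ for all $T$. We call the pairs $(T,u)$ \emph{charts}. With $D_T=\{x:(x,u(x))\in\operatorname{int}T\}$,
\begin{equation}\label{eq:charts}
\Omega(K)=\sum_T\int_{D_T}(\det\nabla^2u)^{\frac1{n+1}}\,dx .
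\end{equation}
Here $\nabla^2u$ is the Alexandrov Hessian, which exists almost everywhere and is locally integrable.

Let $q_H(x)=\frac12x\cdot Hx$. Suppose that $u$ has a second-order Taylor expansion at $x_0$ with Hessian $H$, that $r\to0$, and that $v=x_0+O(r)$. Let $\ell$ be the affine function tangent at $v$ to the Taylor polynomial. The map
\begin{equation}\label{eq:blow}
\Phi_r(x,s)=\Big(\frac{x-v}r,\frac{s-\ell(x)}{r^2}\Big)
\end{equation}
has determinant $r^{-(d+2)}$ and sends $\epi u$ to $\epi u_r$, where $u_r\to q_H$ locally uniformly. By convexity the subgradients converge locally uniformly too. If $H$ is positive definite, put
\begin{equation}\label{eq:norm}
\kappa=(\det H)^{\frac1{n+1}},\qquad A=\sqrt\kappa\,H^{-1/2}.
\end{equation}
Then $\det A=1/\kappa$, and $(x,s)\mapsto(Ax,\kappa s)$ is a volume-preserving map of $\epi q_{\mathrm{Id}}$ onto $\epi q_H$.

Finally, we turn to the constant $c_n$. For $X\subset\R^d\times\R$ and a bounded Borel set $\Lambda\subset\R^d$, let
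\[
\zeta_X(y)=\inf_{(x,t)\in X}\Big(t+\frac{|x-y|^2}2\Big),\qquad J(\Lambda)=\log\E\exp\int_\Lambda\zeta_\eta ,
\]
with $\eta$ as in Theorem~\ref{t:geo}. Harris' inequality \cite[Theorem 20.4]{LP} says that $\E[fg]\geq\E f\,\E g$ for bounded decreasing functions $f,g$ of a Poisson process. It extends to nonnegative decreasing functions by truncation. Since $\zeta_X$ decreases when points are added to $X$, the function $J$ is superadditive on disjoint sets. It is also nonnegative and translation invariant. Define
\[
c_n=\sup\{J(\Lambda)/|\Lambda|:\Lambda\text{ an axis-parallel box}\}\in(0,\infty].
\]
Packing $R\Lambda$ with translates of a fixed box shows that, for every parallelepiped $\Lambda$,
\begin{equation}\label{eq:fekete}
\liminf_{R\to\infty}R^{-d}J(R\Lambda)\geq c_n|\Lambda| .
\end{equation}
In particular \eqref{eq:cn} holds. The finiteness of $c_n$ is part of Proposition~\ref{p:lower}.

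\section{Proofs of the main results}\label{sec:proofs}

We begin with the lower bound in Theorem~\ref{t:geo}. For this, it is enough to count matrices whose columns lie in $K$.

\begin{proposition}\label{p:lower}
Let $K\in\mathcal K^n_{(o)}$. Suppose that either $Q_m=\Delta_m$ and $K'=K$, or that $K=-K$, $Q_m=B_1^m$ and $K'=K\cap\{z\cdot e\geq0\}$ for some $e\in\s$. Then $c_n<\infty$ and
\[
\liminf_{m\to\infty}m^{-\alpha}\log Z_{Q_m,p}(K)\geq c_n\,\A(K').
\]
\end{proposition}

\begin{proof}
Let $X\subset K'$ be finite. In the first case put $P_X=\conv(\{o\}\cup X)$ and $\Sigma=\partial K$. In the second put $P_X=\conv(\{o\}\cup X\cup-X)$ and $\Sigma=\partial K\cap\{z\cdot e>0\}$. Fix $\eps\in(0,1)$ and $b,R>0$, and set
\[
\gamma=\frac{(1+\eps)m}{|K'|},\qquad r=\gamma^{-\frac1{d+2}},\qquad\beta=\frac{1-\eps}{1+\eps}.
\]
With $n_K$ the outer unit normal, define
\[
\psi_X=\min\{br^2,h_K-h_{P_X}\},\qquad G(X)=\beta\gamma\int_\Sigma\psi_X(n_K(z))\,d\mathcal H^d(z).
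\]
Then $G$ is decreasing in $X$, and $0\leq G\leq Cm^\alpha$ with $C$ independent of $m$.

Let $\mathcal N(X)=\|h_{P_X}/h_K\|_{L^p(\nu_K)}$. Since $\psi_X\to0$ uniformly, for large $m$ we have
\[
-p\log\mathcal N(X)\geq1-\mathcal N(X)^p\geq\int\Big(1-\Big(1-\frac{\psi_X}{h_K}\Big)^p\Big)d\nu_K\geq\frac{(1-\eps)p}{n|K|}\int\psi_X\,d\sigma_K=\frac{p\,G(X)}{nm}.
\]
Let $X$ consist of $m$ independent uniform points of $K'$. In both cases $\mathcal N(X)$ has the same law as for uniform points of $K$. So \eqref{eq:Z} and homogeneity give
\[
\Prob(G(X)\geq t)\leq\Prob\big(\mathcal N(X)\leq e^{-\frac t{nm}}\big)\leq e^{-t}Z_{Q_m,p}(K),
\]
and hence $\E e^{G(X)}\leq1+Cm^\alpha Z_{Q_m,p}(K)$. Let $\xi$ be a Poisson process of intensity $\gamma$ on $K'$. The probability that it has fewer than $m$ points is exponentially small in $m$. As $G$ is decreasing and $\alpha<1$, for large $m$ we get
\begin{equation}\label{eq:poi}
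\E e^{G(\xi)}\leq2+Cm^\alpha Z_{Q_m,p}(K).
\end{equation}

For each chart $(T,u)$, consider the open set $D'_T=\{x\in D_T:(x,u(x))\in\Sigma\}$ and the grid cubes $W=v+[0,Rr]^d$, $v\in Rr\mathbb Z^d$, contained in it. Let $G_W$ be the part of $G$ coming from the graph over $W$. Harris' inequality gives
\begin{equation}\label{eq:harris}
\log\E e^{G(\xi)}\geq\sum_T\sum_W\log\E e^{G_W(\xi)} .
\end{equation}
Let $x_0\in D'_T$ be a point where $H=\nabla^2u(x_0)$ exists and is positive definite, and let $W\ni x_0$. We apply the map \eqref{eq:blow}, which turns $\xi$ into a process of intensity one. Since the area element of a graph is at least $dy$,
\[
G_W(\xi)\geq\beta\int_{[0,R]^d}\min\Big\{b,\min_{(x,s)\in\Phi_r(P_\xi)}\big(s-u_r(y)-\nabla u_r(y)\cdot(x-y)\big)\Big\}\,dy .
\]
Only the cap of $\Phi_r(K)$ on which the inner expression is at most $b$ matters. Inside any fixed ball, $\Phi_r(K)$ and $\Phi_r(K')$ eventually agree with $\epi u_r$. The caps are convex and the corresponding caps of $\epi q_H$ are bounded, so they stay in a fixed ball, uniformly in $y$. Eventually this ball misses $\Phi_r(o)$ and, in the second case, $\Phi_r(-K')$. Realize $\Phi_r(\xi)$ as the restriction of one fixed Poisson process on $\R^n$. The right-hand side then converges almost surely to a random variable with the law of
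\[
\beta\int_{[0,R]^d}\min\{b,\zeta^H\},\qquad\text{where }\zeta^H(y)=\min_{(x,t)\in\eta}\big(t+q_H(x-y)\big).
\]
Now $|W|=R^d\gamma^{-\alpha}$, and all terms in \eqref{eq:harris} are nonnegative. By \eqref{eq:poi} and Fatou's lemma,
\[
|K'|^\alpha\liminf_{m\to\infty}\frac{\log Z_{Q_m,p}(K)}{m^\alpha}\geq\sum_T\int R^{-d}\log\E\exp\Big(\beta\int_{[0,R]^d}\min\{b,\zeta^{\nabla^2u(x_0)}\}\Big)dx_0,
\]
where $x_0$ runs over the points of $D'_T$ with positive definite Hessian.

Let $\eps\to0$ and $b\to\infty$, using monotone convergence. By \eqref{eq:norm}, the integrand becomes $R^{-d}J(RA^{-1}[0,1]^d)$, and $|A^{-1}[0,1]^d|=\kappa$. Now let $R\to\infty$. Fatou's lemma, \eqref{eq:fekete} and \eqref{eq:charts} give the lower bound $c_n\Omega(K')$. Taking $K=\B$ and comparing with Lemma~\ref{l:crude} shows that $c_n<\infty$.
\end{proof}

For the upper bound the columns are no longer confined to $K$, and we need a way to localize. For $\gamma>0$ let
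\[
F_\gamma(K)=\max_{0\leq k\leq\gamma|K|}\log Z_k(K),\qquad
\phi(K)=\limsup_{\gamma\to\infty}\frac{F_\gamma(K)}{\gamma^\alpha}=|K|^\alpha\limsup_{m\to\infty}\frac{\log Z_m(K)}{m^\alpha}.
\]
Both are taken to be $0$ on sets with empty interior. The function $F$ is upper semicontinuous in $(\gamma,K)$. For invertible affine maps $A$,
\[
F_\gamma(AK)=F_{\gamma|\det A|}(K),\qquad\phi(AK)=|\det A|^\alpha\phi(K).
\]
By Lemma~\ref{l:crude}, $F_\gamma(K)\leq C(\gamma|K|)^\alpha$ and $\phi(K)\leq C|K|^\alpha$. For a polytope with at most $N$ facets, $F_\gamma(K)\leq C_N\log(2+\gamma|K|)$ and $\phi(K)=0$. Our goal is $\phi\leq c_n\Omega$. The key step is to cut the body and the set of columns at the same time.

\begin{lemma}\label{l:cut}
If a hyperplane cuts $K$ into convex bodies $K_1$ and $K_2$, then
\[
F_\gamma(K)\leq F_\gamma(K_1)+F_\gamma(K_2)+C\log(2+\gamma|K|),
\]
where $C$ depends only on $n$. In particular, $\phi(K)\leq\phi(K_1)+\phi(K_2)$.
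\end{lemma}

\begin{proof}
Let $e$ be the outer normal of $K_1$ on the common facet, and let $a$ be the area of that facet. Then $\sigma_K$ is the sum of the nonnegative measures $\sigma_{K_1}-a\delta_e$ and $\sigma_{K_2}-a\delta_{-e}$. If $x\cdot e\leq x'\cdot e$ for all $x\in X_1$ and $x'\in X_2$, then $h_{X_1}(e)+h_{X_2}(-e)\leq0$, and so
\begin{equation}\label{eq:HO}
E_{K_1}(X_1)+E_{K_2}(X_2)\leq E_K(X_1\cup X_2).
\end{equation}
Let $1\leq k\leq\gamma|K|$ and $\theta_i=|K_i|/|K|$. Put $k_1=\lceil k\theta_1\rceil-1$ and $k_2=\lfloor k\theta_2\rfloor$. Then $0\leq k_i\leq k\theta_i\leq\gamma|K_i|$, and $N:=k_1+k_2=k-1$. Write
\[
V_k(K)=|\{(x_1,\dots,x_k):E_K(\{o,x_1,\dots,x_k\})\leq1\}|=(n^n|K|^d)^{-k}Z_k(K).
\]
Split the points $x_0=o,x_1,\dots,x_k$ into the $k_1+1$ lowest in the direction $e$ and the remaining $k_2+1$. For each of the $\binom{k+1}{k_1+1}$ partitions of the indices, fix a base point in both groups. Use as new variables the positions of the other points relative to their base point, together with the difference $z$ of the two base points. This substitution preserves volume. By monotonicity $E_K(\{o,z\})\leq1$. By \eqref{eq:HO}, the other variables lie in the set where the sum of two gauges, on $\R^{nk_1}$ and $\R^{nk_2}$, is at most $1$. Therefore
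\[
V_k(K)\leq\binom{k+1}{k_1+1}\binom{nN}{nk_1}^{-1}V_1(K)V_{k_1}(K_1)V_{k_2}(K_2),
\]
that is,
\[
\frac{Z_k(K)}{Z_{k_1}(K_1)Z_{k_2}(K_2)}\leq\binom{k+1}{k_1+1}\binom{nN}{nk_1}^{-1}\big(\theta_1^{-k_1}\theta_2^{-k_2}\big)^dZ_1(K).
\]
Let $\Theta=N^N/(k_1^{k_1}k_2^{k_2})$, with $0^0=1$. The usual bounds for binomial coefficients and $\theta_i\geq k_i/k$ give
\[
\binom{k+1}{k_1+1}\leq k(k+1)\Theta,\qquad\binom{nN}{nk_1}\geq\frac{\Theta^n}{nN+1},\qquad\theta_1^{-k_1}\theta_2^{-k_2}\leq3\Theta .
\]
The powers of $\Theta$ cancel, since $1-n+d=0$. As $Z_1\leq C$, the quotient is at most $Ck^3$.
\end{proof}

We next study one piece of a paraboloid. This leads to a version of $J$ in which only the points above $\Lambda$ are present. For a box $\Lambda$, let $\eta_\Lambda=\eta\cap(\Lambda\times[0,\infty))$ and
\[
\Xi(\Lambda)=\E\Big[\mathbf 1\{\eta\cap(\Lambda\times[0,1])\neq\emptyset\}\exp\int_\Lambda\zeta_{\eta_\Lambda}\Big].
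\]

\begin{lemma}\label{l:reflect}
As $R\to\infty$, we have $\log\Xi(\Lambda)\leq c_n|\Lambda|+o(R^d)$, uniformly over the boxes $\Lambda=\prod_i[-R_i,R_i]$ with $R/2\leq R_i\leq2R$.
\end{lemma}

\begin{proof}
Fix $\eps>0$. Consider the locally finite sets $X\subset\Lambda\times[0,\infty)$ that meet $\Lambda\times[0,1]$. On $\Lambda$ they satisfy
\begin{equation}\label{eq:b}
0\leq\zeta_X\leq b:=1+8dR^2,
\end{equation}
and $|y|^2/2-\zeta_X(y)$ is convex and $CR$-Lipschitz. Apply Theorem C on each facet of $\Lambda$. It divides these sets into $N$ measurable classes such that $|\zeta_X-\zeta_{X'}|\leq\eps$ on $\partial\Lambda$ within a class, where $\log N\leq C_\eps R^{d-1}$ if $d\geq2$. If $d=1$, then \eqref{eq:b} gives this with $N\leq C_\eps R^4$. In both cases $\log N=o(R^d)$. Some class $\mathcal E$ contributes at least $\Xi(\Lambda)/N$ to $\Xi(\Lambda)$.

Let $k$ be odd, and tile $k\Lambda$ by $k^d$ translates of $\Lambda$. Let $\pi:\R^d\to\Lambda$ be the folding map generated by the reflections in the facets of $\Lambda$. It is $1$-Lipschitz and maps each tile isometrically onto $\Lambda$. We let it act on the first component of points $(x,t)$. Consider the event that $\pi\eta_{\Lambda'}\in\mathcal E$ for every tile $\Lambda'$, and that $\eta$ has no point $(x,t)$ with $t\leq b$ and $0<\dist(x,k\Lambda)\leq\sqrt{2b}$. We claim that on this event
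\begin{equation}\label{eq:glue}
\zeta_\eta\geq\zeta_{\eta_{\Lambda'}}-\eps\quad\text{on every tile }\Lambda'.
\end{equation}

Let $y\in\Lambda'$ and $(x,t)\in\eta$. If $x\notin k\Lambda$, then $t+|x-y|^2/2\geq b\geq\zeta_{\eta_{\Lambda'}}(y)$. Suppose that $x$ lies in a tile $\Lambda''\neq\Lambda'$. Choose a facet of $\Lambda'$ whose hyperplane separates the two tiles, and let $y_0$ be the orthogonal projection of $y$ onto it. Let $(x',t')\in\eta_{\Lambda'}$ attain $\zeta_{\eta_{\Lambda'}}(y_0)$. Then $(x-x')\cdot(y_0-y)\geq0$, so
\begin{align*}
t+\tfrac12|x-y|^2-\zeta_{\eta_{\Lambda'}}(y)&\geq t-t'+\tfrac12|x-y|^2-\tfrac12|x'-y|^2\\
&\geq t+\tfrac12|x-y_0|^2-\zeta_{\eta_{\Lambda'}}(y_0)\\
&\geq\zeta_{\pi\eta_{\Lambda''}}(\pi y_0)-\zeta_{\pi\eta_{\Lambda'}}(\pi y_0)\geq-\eps,
\end{align*}
because $\pi y_0\in\partial\Lambda$. This proves \eqref{eq:glue}.

The processes above the tiles are independent, and the region required to be empty has volume at most $C_Rk^{d-1}$. Hence
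\[
c_nk^d|\Lambda|\geq J(k\Lambda)\geq k^d\big(\log\Xi(\Lambda)-\log N-\eps|\Lambda|\big)-C_Rk^{d-1}.
\]
Divide by $k^d$ and let $k\to\infty$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{l:model}
Let $\tau=30d$ and $L=\{(x,s):x\in[-1,1]^d,\ |x|^2/2\leq s\leq\tau\}$. Then $\phi(L)\leq2^dc_n$.
\end{lemma}

\begin{proof}
Let $L_R$ be the image of $L$ under $(x,s)\mapsto(Rx,R^2s)$, where $R$ is chosen so that $|L_R|=m$. Put $\Lambda=[-R,R]^d$. Since $m^\alpha=|L|^\alpha R^d$, we must show that $\log Z_m(L)\leq(c_n+o(1))|\Lambda|$.

Let $a$ be the area of a vertical facet of $L_R$. For $X=((x_j,s_j))_{j\leq m}$, with width $w_i$ in the $i$th coordinate direction,
\begin{equation}\label{eq:EL}
E_{L_R}(X)=a\sum_{i=1}^dw_i+|\Lambda|\max_js_j+\int_\Lambda\max_j(x_j\cdot y-s_j)\,dy .
\end{equation}
The divergence theorem for the field $z\mapsto(z\cdot e_1)e_1$ gives
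\begin{equation}\label{eq:div}
m=2aR+|\Lambda|R^2/3 .
\end{equation}

Fix $\eps\in(0,\frac1{10})$. Among the $X$ counted by $Z_m(L)$, consider those for which $\conv X$ is at Hausdorff distance at least $\eps$ from all translates of $L$. By compactness and the equality case of \eqref{eq:mink}, they satisfy $|\conv X|\leq(1-\delta)|L|$, with $\delta>0$ independent of $m$. A fixed finite net, as in Lemma~\ref{l:crude}, shows that their contribution to $Z_m(L)\geq1$ tends to $0$. We discard them.

Now pass to $L_R$. All coordinates of the remaining $X$ are $O(R^2)$. Move the $2d$ vertical facets and the top facet of the bounding box of $X$ outward to the grid $m^{-2}\mathbb Z$. There are at most $m^C$ outcomes. Select the one that carries the most volume, and translate it so that its top facet is centered at $o$. By \eqref{eq:EL}, for large $m$ we obtain numbers $\beta_i\in[1-2\eps,1+2\eps]$ such that
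\begin{equation}\label{eq:S}
m^mZ_m(L)\leq m^C|\mathcal S|,
\end{equation}
where $\mathcal S$ is the set of all $X$ with
\begin{gather*}
x_j\in\prod_i[-\beta_iR,\beta_iR],\qquad s_j\leq0,\qquad-(\tau+2)R^2\leq\min_js_j\leq-(\tau-1)R^2,\\
2aR\sum_i\beta_i+\int_\Lambda\max_j(x_j\cdot y-s_j)\,dy\leq nm+1 .
\end{gather*}

Let $D=\operatorname{diag}(\sqrt{\beta_i})$ and $\rho=(\det D)^{-1/(d+2)}$, and substitute
\[
x'=\rho D^{-1}x,\qquad y'=\rho Dy,\qquad t=\rho^2s-|x'|^2/2 .
\]
Both $x'$ and $y'$ range over the box $\Lambda'=\rho D\Lambda$. It satisfies the hypothesis of Lemma~\ref{l:reflect}, and $|\Lambda'|=\rho^{-2}|\Lambda|\leq(1+2\eps)|\Lambda|$. We have $dx\,ds=(\prod_i\beta_i)\,dx'dt$ and, with $X'=((x_j',t_j))_j$,
\[
\int_\Lambda\max_j(x_j\cdot y-s_j)\,dy=I-\int_{\Lambda'}\zeta_{X'},\qquad I:=\int_{\Lambda'}\frac{|y'|^2}2dy'=\frac{|\Lambda|R^2}6\sum_i\beta_i .
\]
By \eqref{eq:div}, the last condition defining $\mathcal S$ says that $nm+1-m\sum_i\beta_i+I+\int_{\Lambda'}\zeta_{X'}\geq0$. We bound its indicator by the exponential of this quantity and use $\log\beta_i-\beta_i\leq-1$. This gives
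\begin{equation}\label{eq:S2}
|\mathcal S|\leq e^{m+1}\sum_k\int\exp\Big(I+\int_{\Lambda'}\zeta_{X'}\Big)dX' .
\end{equation}
Here $k$ runs over the integers in $[\tau R^2/2,CR^2]$, and the $k$th integral is over the $X'$ with $x'_j\in\Lambda'$, $t_j\leq-|x_j'|^2/2$ and $-k\leq\min_jt_j\leq1-k$.

Add $k$ to every $t_j$. The points then lie in the region
\[
\mathcal D_k=\{(x,t):x\in\Lambda',\ 0\leq t\leq k-|x|^2/2\},
\]
whose volume is $k|\Lambda'|-I$. The $k$th integral becomes
\[
e^{-|\mathcal D_k|}\int_{\mathcal D_k^m}\mathbf 1\{\min_jt_j\leq1\}\exp\Big(\int_{\Lambda'}\zeta_{X'}\Big)dX' .
\]
By the choice of $\tau$, the region $\mathcal D_k$ contains $\Lambda'\times[0,1+8dR^2]$. By \eqref{eq:b}, further points above $\mathcal D_k$ would not change $\zeta_{X'}$ on $\Lambda'$. So the last display is $m!$ times the part of $\Xi(\Lambda')$ on which $\eta$ has exactly $m$ points in $\mathcal D_k$. Now \eqref{eq:S}, \eqref{eq:S2} and Stirling's formula give $Z_m(L)\leq m^C\,\Xi(\Lambda')$. Apply Lemma~\ref{l:reflect} and let $\eps\to0$.
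\end{proof}

We carry this bound over to quadratic graphs, and then to all convex graphs.

\begin{lemma}\label{l:quad}
Let $H$ be positive semidefinite, $S\subset\R^d$ a simplex, and $\ell$ an affine function with $\ell>q_H$ on $S$. Then $K=\{(x,s):x\in S,\ q_H(x)\leq s\leq\ell(x)\}$ satisfies
\[
\phi(K)\leq c_n(\det H)^{\frac1{n+1}}|S| .
\]
\end{lemma}

\begin{proof}
If $\det H>0$, we may assume $H=\mathrm{Id}$ by \eqref{eq:norm}. Cut $K$ into vertical columns over a grid of cubes of side $2r$. Cut each column by the tangent hyperplane of $q_H$ at the center of its cube, raised by $\tau r^2$. The upper parts are polytopes. For small $r$, the lower part over a cube contained in $S$ is an affine image of $L$ with determinant $r^{d+2}$, so it has $\phi\leq c_n(2r)^d$. There are $O(r^{1-d})$ other lower parts, each of volume $O(r^{d+2})$. Lemma~\ref{l:cut} gives $\phi(K)\leq c_n|S|+O(r)$, and we let $r\to0$.

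If $\det H=0$ and $\eps>0$, a map in $SL_d(\R)$ reduces us to $H\leq\eps\,\mathrm{Id}$ without changing $|S|$. Cut in the same way, but raise the tangent hyperplanes by $n\eps r^2$. Every lower part now has volume at most $C\eps r^{d+2}$. Letting $r\to0$ gives $\phi(K)\leq C\eps^\alpha|S|$ with $C=C(n)$, so $\phi(K)=0$.
\end{proof}

Let $\T_r$ be the Freudenthal triangulation of $\R^d$, cut out by the hyperplanes $x_i\in r\mathbb Z$ and $x_i-x_j\in r\mathbb Z$. It divides each grid cube into $d!$ simplices of equal volume, and $\T_{r/2}$ refines $\T_r$. Let $u:\R^d\to\R$ be convex and Lipschitz. For $S\in\T_r$, let $\ell_S$ be the affine function that agrees with $u$ at the vertices of $S$, and put
\[
L_S=L_S(u)=\{(x,s):x\in S,\ u(x)\leq s\leq\ell_S(x)+r^2\}.
\]
For $r\leq1$, summing over the simplices that meet a fixed bounded set,
\begin{equation}\label{eq:interp}
\sum_{S\in\T_r}|L_S|\leq Cr^2,
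\end{equation}
where $C$ depends on $u$ and on the set. To see this, fix $x\in S$ and subtract from $u$ a supporting affine function at $x$, which makes $u$ nonnegative and zero at $x$. The vertices of $S$ lie in $\conv\{x\pm nre_i\}$, so
\[
\ell_S(x)-u(x)\leq\sum_{i=1}^d\big(u(x+nre_i)+u(x-nre_i)-2u(x)\big).
\]
The integral of each second difference over a fixed box reduces to boundary terms. These are $O(r^2)$ because $u$ is Lipschitz.

\begin{lemma}\label{l:graph}
For $r_0\leq1$ and $S_0\in\T_{r_0}$, one has
\[
\phi(L_{S_0})\leq c_n\int_{S_0}(\det\nabla^2u)^{\frac1{n+1}}\,dx .
\]
\end{lemma}

\begin{proof}
Constants may depend on $u$ and $S_0$. Fix $\mu_0\geq1$. For large $\gamma$, choose $r=2^{-j}r_0$ such that $\mu:=\gamma r^{d+2}$ lies in $[\mu_0,2^{d+2}\mu_0)$. All simplices in the sums below are contained in $S_0$.

If $S'$ is a child of $S$, then $\ell_{S'}\leq\ell_S$ on $S'$ by convexity. So a bounded number of cuts divides $L_S$ into the bodies $L_{S'}$ and polytopes with a bounded number of facets. Iterating Lemma~\ref{l:cut},
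\begin{equation}\label{eq:iter}
F_\gamma(L_{S_0})\leq\sum_{S\in\T_r}F_\gamma(L_S)+C\sum_{i=1}^j\sum_{S\in\T_{2^ir}}\log(2+\gamma|L_S|).
\end{equation}
By \eqref{eq:interp} and the concavity of the logarithm, the double sum is at most
\[
C\sum_{i\geq1}(2^ir)^{-d}\log\big(2+C2^{i(d+2)}\mu\big)\leq C\gamma^\alpha\mu_0^{-\alpha}\log(2+\mu_0).
\]

The first sum in \eqref{eq:iter} equals $\gamma^\alpha\int_{S_0}f_\gamma$, where $f_\gamma=d!\,\mu^{-\alpha}F_\gamma(L_S)$ on $S\in\T_r$. On $S$ we have $f_\gamma\leq C(|L_S|/r^{d+2})^\alpha$. Thus \eqref{eq:interp} bounds $f_\gamma$ in $L^{1/\alpha}(S_0)$, and these functions are uniformly integrable.

Suppose that $H=\nabla^2u(x)$ exists and $x\in S\in\T_r$. Apply \eqref{eq:blow}, with $v$ the lowest corner of the grid cube containing $S$. Then $F_\gamma(L_S)=F_\mu(L_{S^*}(u_r))$, where $S^*$ is one of the $d!$ simplices of $\T_1$ in $[0,1]^d$. For each such simplex, $L_{S^*}(u_r)\to L_{S^*}(q_H)$. By upper semicontinuity,
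\[
\limsup_{\gamma\to\infty}f_\gamma(x)\leq g_{\mu_0}(H):=d!\max_{S^*}\sup_{\mu\geq\mu_0}\mu^{-\alpha}F_\mu\big(L_{S^*}(q_H)\big).
\]
Fatou's lemma for uniformly integrable sequences now yields
\[
\phi(L_{S_0})\leq\int_{S_0}g_{\mu_0}(\nabla^2u)\,dx+C\mu_0^{-\alpha}\log(2+\mu_0).
\]
We have $g_{\mu_0}(H)\leq C(1+\operatorname{tr}H)$. As $\mu_0\to\infty$, $g_{\mu_0}(H)$ decreases to $d!\max_{S^*}\phi(L_{S^*}(q_H))$, which is at most $c_n(\det H)^{1/(n+1)}$ by Lemma~\ref{l:quad}. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:geo}]
We first show that every convex body satisfies
\begin{equation}\label{eq:upper}
\phi(K)\leq c_n\Omega(K).
\end{equation}
By Lemma~\ref{l:cut}, $\phi(K)\leq\sum_T\phi(K\cap T)$, where only the charts contribute. Fix a chart $(T,u)$. Cut $K\cap T$ by the vertical hyperplanes of $\T_r$, and then cut each column by the graph of $\ell_S+r^2$. The pieces are polytopes and the sets $L_S\cap T$. By Lemma~\ref{l:graph}, those with $L_S\subset\operatorname{int}T$ contribute at most $c_n\int_{D_T}(\det\nabla^2u)^{1/(n+1)}$ in total.

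Let $U_r$ be the union of the simplices $S$ for which $L_S$ meets $\partial T$. By H\"older's inequality, \eqref{eq:interp} and the identity $d(1-\alpha)=2\alpha$, they contribute at most
\[
C\sum_{S\subset U_r}|L_S|^\alpha\leq C\big(|U_r|r^{-d}\big)^{1-\alpha}r^{2\alpha}=C|U_r|^{1-\alpha}.
\]
Each $L_S$ has diameter $O(r)$, so $\dist((x,u(x)),\partial T)\leq Cr$ for $x\in U_r$. Since $\mathcal H^d(\partial K\cap\partial T)=0$, we get $|U_r|\to0$ as $r\to0$. Together with \eqref{eq:charts}, this proves \eqref{eq:upper}.

As $Z_{\Delta_m,p}\leq Z_m$, the first limit follows from \eqref{eq:upper} and Proposition~\ref{p:lower}.

Now let $K=-K$ and $K'=K\cap\{z\cdot e\geq0\}$. If $X\subset\{z\cdot e\geq0\}$, then $h_{\{o\}\cup X}(-e)=0$, and hence
\[
E_{K'}(\{o\}\cup X)\leq\tfrac12E_K(X\cup-X).
\]
The right-hand side does not change when the sign of a column is changed. Therefore
\[
Z_{B_1^m,p}(K)\leq Z_{B_1^m,1}(K)\leq2^m|K|^{-m}|K'|^mZ_m(K')=Z_m(K').
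\]
By \eqref{eq:upper} for $K'$ and Proposition~\ref{p:lower}, the second limit exists and equals $c_n\A(K')=2^{\alpha-1}c_n\A(K)$.
\end{proof}

We can now return to random vectors.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $K=K_\Y$. For origin-symmetric $L$, \eqref{eq:KY}, Jensen's inequality and \eqref{eq:mink} give
\begin{equation}\label{eq:Lpmink}
\E\,h_L(\Y)^p\geq(|L|/|K|)^{\frac pn},
\end{equation}
with equality for dilates of $K$. Thus $\underline M_p(\Y)=(n\omega_n^2/|K|)^{p/n}$. If $Q$ or $\Y$ is symmetric, \eqref{eq:KY} and \eqref{eq:Z} show that $|B_{Q,p}(\Y)|=|K|^mZ_{Q,p}(K)$. Substituting this in the definition of $M_{Q,p}$, we obtain
\begin{equation}\label{eq:MZ}
M_{Q,p}(\Y)=\underline M_p(\Y)\left(\frac{Z_{Q,p}(\B)}{Z_{Q,p}(K_\Y)}\right)^{\frac p{nm}}.
\end{equation}
Apply Theorem~\ref{t:geo} to $\B$ and $K_\Y$, and note that $\alpha-1=-\frac2{n+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:range}]
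By \eqref{eq:MZ} and Theorem B, $M_{Q,p}\geq\underline M_p$. With Theorem~\ref{t:main}, this settles the infimum.

Let $\Y_0$ be uniform on the sphere of radius $(n\omega_n)^{1/p}$, so that $B_{Q,p}(\Y_0)=\PP\B$. Write $\|U\|_\Y$ for the gauge of $B_{Q,p}(\Y)$. The average of $\|OU\|_\Y^p$ over $O\in O(n)$ is $\E|\Y|^p\,\|U\|_{\Y_0}^p/(n\omega_n)$. Polar coordinates and the convexity of $t\mapsto t^{-nm/p}$ give
\[
|B_{Q,p}(\Y)|\geq\Big(\frac{\E|\Y|^p}{n\omega_n}\Big)^{-\frac{nm}p}|\PP\B| .
\]
Hence $M_{Q,p}(\Y)\leq(n\omega_n)^{p/n}\E|\Y|^p$. Since $M_{Q,p}$ is $SL_n(\R)$ invariant, $M_{Q,p}\leq\overline M_p$.

For $Q=B_2^m$, a matrix $U$ lies in $B_{Q,p}(\Y)$ exactly when $UU^t$ lies in
\[
\mathcal W(\Y)=\{W\text{ positive semidefinite}:\E(\Y\cdot W\Y)^{p/2}\leq1\}.
\]
This set does not depend on $m$. It is compact by non-degeneracy, and it is the closure of its interior. For $m\geq n$, the image of Lebesgue measure under $U\mapsto UU^t$ is a multiple of the Wishart measure $(\det W)^{(m-n-1)/2}dW$. Since $L^q$ norms tend to the supremum as $q\to\infty$,
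\[
\lim_{m\to\infty}M_{B_2^m,p}(\Y)=(n\omega_n)^{\frac{n+p}n}\left(\frac{\max_{\mathcal W(\Y)}\det}{\max_{\mathcal W(\Y_0)}\det}\right)^{-\frac p{2n}}.
\]
By homogeneity, $(\max_{\mathcal W(\Y)}\det)^{-p/(2n)}=\inf_{A\in SL_n(\R)}\E|A\Y|^p$. For $\Y_0$ this infimum is $n\omega_n$ by \eqref{eq:Lpmink}, because $K_{\Y_0}$ is a ball. So the limit is $\overline M_p(\Y)$.
\end{proof}

\section{Some related inequalities}\label{sec:other}

The proof of Theorem~\ref{t:geo} uses neither Theorem B nor the affine isoperimetric inequality. It therefore exhibits the second as a limit of the first.

\begin{corollary}
For $p\geq1$ and $K\in\mathcal K^n_{(o)}$,
\[
\A(\B)-\A(K)=\frac1{c_n}\lim_{m\to\infty}m^{-\frac{n-1}{n+1}}\log\frac{Z_{\Delta_m,p}(\B)}{Z_{\Delta_m,p}(K)} .
\]
In particular, Theorem B implies $\A(K)\leq\A(\B)$.
\end{corollary}

The limit does not recover the equality cases. Conversely, the known equality cases show that if $K$ is not an ellipsoid, then the two sides of Theorem B for $Q=\Delta_m$ differ by a factor $\exp((c+o(1))m^{\frac{n-1}{n+1}})$ with $c>0$.

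For $\lambda\geq1$, Theorem A applies to every $m$. By Theorem~\ref{t:range}, this whole family of inequalities is equivalent, for each fixed $\Y$ with a density, to the single inequality
\[
\underline M_p(\Y)\geq D_{n,p,\lambda}N_\lambda(\Y)^p .
\]
The latter is what one gets by combining the moment-entropy inequality for an arbitrary norm \cite{LYZ04} with the Blaschke--Santal\'o inequality.

Finally, Theorems~\ref{t:range} and~\ref{t:main} do not require a density, so they apply to scores. Let $1\leq p<n$ and $\lambda>1-\frac1p$. Suppose that $\Y$ has density $g$ and that $w=g^{\lambda-1+1/p}$ belongs to $W^{1,p}(\R^n)$. The $\lambda$-score of $\Y$ is $\Y_\lambda=(\lambda-1+\frac1p)^{-1}(g^{-1/p}\nabla w)(\Y)$, which equals $(g^{\lambda-2}\nabla g)(\Y)$ for smooth $g$. The affine $(Q,p,\lambda)$-Fisher information of \cite{L} is $\Psi_{Q,p,\lambda}(\Y)=M_{Q,p}(\Y_\lambda)$. Let $\langle w\rangle_p$ be the optimal Sobolev body of Lutwak, Yang and Zhang \cite{LYZ06}. It is the origin-symmetric body $K$ with $\int f(\nabla w)^p\,dx=\int f^ph_K^{1-p}d\sigma_K$ for all even $f$ as in \eqref{eq:KY}.

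\begin{corollary}
Under these assumptions, the infimum and supremum of $\Psi_{Q,p,\lambda}(\Y)$ over all $m$ and all origin-symmetric $Q$ are $\underline M_p(\Y_\lambda)$ and $\overline M_p(\Y_\lambda)$. Moreover,
\[
\frac{\Psi_{B_1^m,p,\lambda}(\Y)}{\underline M_p(\Y_\lambda)}=1+\frac{p\,c_n}n\Big(\A(\B)-\A(\langle w\rangle_p)+o(1)\Big)(2m)^{-\frac2{n+1}} .
\]
\end{corollary}

\begin{proof}
For $f$ as in \eqref{eq:KY}, we have $\E f(\Y_\lambda)^p=(\lambda-1+\frac1p)^{-p}\int f(\nabla w)^p\,dx$. So $\Y_\lambda$ has a finite $p$th moment. It is non-degenerate, because no directional derivative of a non-zero function in $W^{1,p}(\R^n)$ vanishes identically. By uniqueness, $K_{\Y_\lambda}$ is a dilate of $\langle w\rangle_p$. Now apply Theorems~\ref{t:range} and~\ref{t:main} to $\Y_\lambda$.
\end{proof}

\end{document}
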